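# On Coresets of Size Linear in $K/\epsilon$ for the Fuzzy $K$-Means Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the size of coresets for fuzzy $K$-means in $\mathbb R^D$ with a fixed fuzzifier $m\ge2$. First, we prove that every weighted data set has a coreset of size $O(K\sqrt{D\log(2D)}/\epsilon)$ that is valid for all solutions. Second, we give a randomized algorithm that attains almost the same size. Third, we prove that $\Omega(K\sqrt D/\epsilon)$ points are necessary for $K\ge2$ and small $\epsilon$. In every fixed dimension, the optimal size is therefore $\Theta(K/\epsilon)$.

## 1 Introduction

The fuzzy $K$-means objective of [Dunn, 1973] and [Bezdek et al., 1984] lets every point spread its membership over several clusters. A coreset is a small weighted subset of the data on which each solution has nearly its true cost.

### 1.1 Fuzzy $K$-Means Problem

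**Definition 1 (Fuzzy Costs).** Let $X\subset\mathbb R^D$ consist of $N$ points with weights $w(x)>0$. A *solution* is a nonempty list $C$ of at most $K$ means in $\mathbb R^D$. Its cost is $\phi_X(C)=\sum_{x\in X}w(x)\phi(x,C)$, where

$$\phi(x,C)=\min_{r\ge0,\ \sum_c r_c=1}\ \sum_{c\in C}r_c^m\|x-c\|^2=\Big(\sum_{c\in C}\|x-c\|^{-2p}\Big)^{-1/p},\qquad p=\frac1{m-1}.$$

We write $\phi^{OPT}$ for the optimal cost.

Throughout, $m\ge2$ is a fixed real number, so $0<p\le1$. Constants hidden in $O$, $\Omega$ and $\lesssim$ depend only on $m$.

### 1.2 Known Coresets

Building on [Chen, 2009], the main theorem of [Blömer et al., 2016] gives coresets of size

$$O\big(\log N\,(\log\log N)^2\,DK^{4m}\epsilon^{-7}\big)$$

for integers $m\ge2$. They are valid for balanced solutions. [Blömer et al., 2018] cover all solutions and all $m>1$, and lower $K^{4m}\epsilon^{-7}$ to $K^{4m-1}\epsilon^{-3}$. We know of no smaller published bound.

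### 1.3 Relation to Hard Clustering and Discrepancy

For $K$-means in unrestricted dimension, the optimal size is $\tilde\Theta(\min\{K^{3/2}\epsilon^{-2},K\epsilon^{-4}\})$ (see [Hu et al., 2026]). Discrepancy methods give size roughly $\sqrt D/\epsilon$ for kernel density estimates (see [Phillips and Tai, 2018], [Karnin and Liberty, 2019] and [Bozzai and Rothvoss, 2023]). [Huang et al., 2023] obtain such a bound for clustering with a single center. In these problems the query is one point, whereas the fuzzy cost couples $K$ points nonlinearly.

## 2 Our Contribution

We remove the dependence on $N$, make the dependence on $K$ and $1/\epsilon$ linear, and replace $D$ by $\sqrt{D\log(2D)}$. The size is $o(K/\epsilon^2)$ whenever $D\log(2D)=o(\epsilon^{-2})$. For $K\ge2$ and $D$ up to a constant times $\epsilon^{-2}$, it is optimal within a factor $O(\sqrt{\log(2D)})$. We do not close this gap, and we do not treat $1<m<2$.

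The proof has three parts.

1. We divide the cost of a point by its cost under a reference solution, as in sensitivity sampling [Langberg and Schulman, 2010].
2. We write this quotient as a superposition of local functions. Although a local function depends on all $K$ means, the class of these functions has Gaussian width $O(\sqrt D)$. This is the main new step.
3. We shift weight within matched pairs of points, as in [Phillips, 2013], so that the local functions of all positions and scales are balanced at once.

Section 3 states the size bound, Section 4 the algorithmic results, and Section 5 the lower bound. The proofs follow in the appendices.

## 3 A Small Coreset for Fuzzy $K$-Means

**Definition 2 (Coreset).** A subset $S\subseteq X$ with new positive weights is a *$(K,\epsilon)$-coreset* of $X$ if $|\phi_S(C)-\phi_X(C)|\le\epsilon\,\phi_X(C)$ for every solution $C$.

**Theorem 3.** For all $K\in\mathbb N$ and $\epsilon\in(0,1)$, every weighted set $X\subset\mathbb R^D$ has a $(K,\epsilon)$-coreset of size

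$$O\Big(\frac{K\sqrt{D\log(2D)}}{\epsilon}\Big).$$

*Proof.* See Appendix B. ∎

## 4 Computing a Coreset

We count arithmetic operations on real numbers. Real powers, Gaussian samples and diagonalizations of symmetric matrices are assumed to be available at polynomial cost.

**Theorem 4.** Given a weighted set $X$, $K\in\mathbb N$ and $\epsilon,\delta\in(0,1)$, a randomized algorithm finds, with probability at least $1-\delta$, a $(K,\epsilon)$-coreset of size

$$O\Big(\frac K\epsilon\sqrt{D\log(2D)+\log\frac{K}{\epsilon\delta}}\Big).$$

Its expected runtime is $W\log(2W)\cdot\mathrm{poly}(N,D)$, where $W=\sum_xw(x)/\min_xw(x)$.

*Proof.* See Appendix C. ∎

The following result serves as a preprocessing step.

**Theorem 5 ([Blömer et al., 2018]).** For unweighted $X$, a $(K,\epsilon)$-coreset $S$ with integer weights and size $O(\log N(\log\log N)^2DK^{4m-1}\epsilon^{-3}\log\delta^{-1})$ can be found with probability $1-\delta$ in time $O(NDK\log\delta^{-1}+|S|)$.

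**Corollary 6.** For unweighted $X$, the guarantee of Theorem 4 is attainable in expected time $N\cdot\mathrm{poly}(K,D,\epsilon^{-1},\log N,\log\delta^{-1})$.

*Proof.* Apply Theorem 5 and then Theorem 4, both with $\epsilon/3$ and $\delta/2$. A single distant mean shows that a coreset has total weight at most $2N$. So we may abort if $W>2N$. ∎

## 5 A Lower Bound

**Theorem 7.** There is a constant $c_0>0$ such that, for all $K\ge2$, $D\ge1$ and $\epsilon\le c_0/\sqrt D$, some set $X\subset\mathbb R^D$ with integer weights only has $(K,\epsilon)$-coresets of size $\Omega(K\sqrt D/\epsilon)$.

*Proof.* See Appendix D. ∎

## A Preliminaries

In Appendices B and C we assume $D\ge2$, since a line can be embedded in a plane. We write $B(x,r)$ for the closed ball and $(a)_n=a(a+1)\cdots(a+n-1)$.

A *source* $a$ has a position $x_a\in\mathbb R^D$ and a height $h_a\ge0$. For a finite set $\mu$ of sources with weights $\mu_a>0$, and for $s>0$, let

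$$u_a(x)=\|x-x_a\|^2+h_a^2,\qquad \eta_a(x,s)=\frac{s}{s+u_a(x)},$$

$$P_\mu(x,s)=\sum_a\mu_a\,\eta_a(x,s)^p,\qquad \phi(x,\mu)=\Big(\sum_a\mu_a\,u_a(x)^{-p}\Big)^{-1/p}.$$

Means are sources of height $0$ and weight $1$, counted with multiplicity. We use the next observation without further mention.

**Observation 8.** As functions of $s$, $P_\mu(x,s)$ is nondecreasing and $s^{-p}P_\mu(x,s)$ is nonincreasing. If $\|x-x'\|^2\le ks$, then $\eta_a(x,s)\le(2k+2)\,\eta_a(x',s)$.

The Gaussian width of a subset $A$ of a Hilbert space is $\mathrm{wd}(A)=\mathbb E\sup_{v\in A}\langle g,v\rangle$, where $g$ is standard Gaussian and complex spaces are regarded as real. For the first three facts below see [Vershynin, 2018]. The fourth is due to [Royen, 2014].

**Lemma 9.**

1. Width is subadditive under sums of sets and is unchanged by taking closed convex hulls. An $L$-Lipschitz map increases it by at most a factor $L$.
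2. If $f$ is $L$-Lipschitz, then $\Pr[f(g)>\mathbb Ef(g)+\tau]\le e^{-\tau^2/(2L^2)}$.
3. If $\langle\sigma,v\rangle$ is $O(\|v\|)$-subgaussian for all $v$, then $\mathbb E\sup_{v\in A}\langle\sigma,v\rangle\lesssim\mathrm{wd}(A)$ for symmetric $A$.
4. Closed symmetric convex sets satisfy $\Pr[g\in A\cap A']\ge\Pr[g\in A]\Pr[g\in A']$.

**Theorem 10 ([Rothvoss, 2014, Theorem 8]).** There is an absolute constant $\delta_0\in(0,1)$ such that the following holds for all large $q$. Let $E\subseteq\mathbb R^q$ be a subspace of codimension at most $\delta_0q$. Let $\mathcal K\subseteq E$ be closed, symmetric and convex, with Gaussian measure at least $e^{-\delta_0q}$ in $E$. Then, with probability at least $1/2$, the point of $\mathcal K\cap[-1,1]^q$ nearest to a standard Gaussian vector has at least $\delta_0q$ entries $\pm1$.

## B Proof of Theorem 3

### B.1 A Reference Solution

**Lemma 11.** Let $X$ have $n\ge256K$ distinct points. There are a number $\beta>0$, a set $X'\subseteq X$ with $|X'|\ge n/2$, and a weighted set $\nu$ of sources of positive height with the following properties.

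(a) $w(x)\phi(x,\nu)\le5\beta$ for all $x\in X'$.

(b) $P_\nu(x_a,h_a^2)\ge1/6$ for all $a\in\nu$.

(c) For every solution $C$, the numbers $M_a=\sup_{s>h_a^2}P_\nu(x_a,s)/P_C(x_a,s)$ satisfy

$$M(C):=\sum_{c\in C}M_c^{m-1}+\sum_{a\in\nu}\nu_aM_a^{m-1}\lesssim\frac K{\beta n}\,\phi_X(C).$$

To construct $\nu$, let $t=\lfloor n/(256K)\rfloor$. For a given $\beta>0$ put $\rho_x^2=\beta/w(x)$ and $d_y(x)^2=\|x-y\|^2+\rho_y^2$. The *load* of $x\in X$ with respect to $Y\subseteq X$ is

$$\mathrm{ld}(x)=\sum_{y\in Y\setminus\{x\}}\Big(\frac{\rho_x^2}{\rho_x^2+d_y(x)^2}\Big)^p.$$

Starting from $Y=\emptyset$, repeatedly insert a point of load below $2t$ or delete a point of load above $4t$. A move of $x$ lowers the potential

$$\sum_{\{y,y'\}\subseteq Y,\ y\ne y'}\big(\rho_y^2+\rho_{y'}^2+\|y-y'\|^2\big)^{-p}-3t\sum_{y\in Y}\rho_y^{-2p}\tag{1}$$

by at least $t\rho_x^{-2p}$. Hence the process ends, with $\mathrm{ld}\le4t$ on $Y$ and $\mathrm{ld}\ge2t$ outside $Y$.

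Let $\omega$ consist of the sources $(y,\rho_y)$ for $y\in Y$, each of weight $1/t$. Then $P_\omega(y,\rho_y^2)\le5$ on $Y$. For a solution $C$ and a small constant $c_1$, let

$$Z(z,r)=\{y\in Y: d_y(z)\le r\},\qquad Y_\Lambda=\{y\in Y: w(y)\phi(y,C)\ge c_1\beta\Lambda^{m-1}\}.$$

**Claim 12.** Let $\Lambda\ge128$ and $P_\omega(z,r^2)\ge\Lambda P_C(z,r^2)$. If $Z\subseteq Z(z,3r)$ and $|Z|\ge\Lambda t\,|C\cap B(z,6r)|$, then at least half of $Z$ lies in $Y_\Lambda$.

*Proof.* We have to show $\sum_c(\rho_y/\|y-c\|)^{2p}\lesssim1/\Lambda$ for half of the $y\in Z$. For every $y\in Z$, the means outside $B(z,6r)$ contribute at most a constant times

$$(\rho_y/r)^{2p}P_C(z,r^2)\lesssim\Lambda^{-1}(\rho_y/3r)^{2p}P_\omega(y,9r^2)\le\Lambda^{-1}P_\omega(y,\rho_y^2)\le5/\Lambda.$$

Let each mean $c\in B(z,6r)$ in turn remove the $b=\lfloor\Lambda t/2\rfloor$ remaining points $y'\in Z$ with the smallest $d_{y'}(c)$. At least half of $Z$ survives. If $y$ survives and $c$ removed $y'$, then $\rho_y^2+d_{y'}(y)^2\le4d_y(c)^2$. Therefore

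$$\sum_{c\in C\cap B(z,6r)}\big(\rho_y/d_y(c)\big)^{2p}\le4\,\mathrm{ld}(y)/b\le64/\Lambda\le1/2.$$

In particular $d_y(c)^2\le2\|y-c\|^2$ for these means. So they contribute at most $128/\Lambda$. ∎

*Proof of Lemma 11.* Suppose that $|Y|>n/2\ge128tK$. Then Claim 12 applies to every $C$ with $Z=Y$, $\Lambda=128$ and large $r$, and gives $\phi^{OPT}\gtrsim\beta n$. Thus there is a constant $c_2$ such that every $\beta\ge c_2\phi^{OPT}/n$ leads to $|Y|\le n/2$. Since $\phi^{OPT}>0$, we can fix $\beta$ with

$$\beta\le2c_2\,\phi^{OPT}/n\qquad\text{and}\qquad|Y|\le n/2.\tag{2}$$

Put $X'=X\setminus Y$. Each summand of a load is at most $1$, so $|Y|\ge2t$. Let $R(x)$ be the $t$-th smallest of the numbers $d_y(x)$, $y\in Y$. The function $R$ is 1-Lipschitz. For each $y\in Y$, let $\nu$ contain a source of weight $1/t$ at $y$ with squared height $\rho_y^2+R(y)^2$. Note that $P_\nu\le P_\omega$.

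(a) Omit from $\mathrm{ld}(x)$ the $t$ points with the smallest $d_y(x)$. The other points satisfy $\sum(\rho_x/d_y(x))^{2p}\ge t$ and $R(y)\le2d_y(x)$. Their sources have $u_a(x)\le5d_y(x)^2$. Hence $\phi(x,\nu)\le5\rho_x^2$.

(b) For $y\in Y$, there are $t$ points $y'$ with $d_{y'}(y)\le R(y)$. They satisfy $R(y')\le2R(y)$, so their sources have $u_a(y)\le5R(y)^2$.

(c) Fix $\Lambda\ge128$ and a large constant $c_3\ge10$. Call a source $a$ of $C$ or $\nu$ *bad* if $M_a>c_3\Lambda$. For a bad source at position $z$, choose $s>h_a^2$ with $P_\omega(z,s)>c_3\Lambda P_C(z,s)$. Put $r_i=2^i\sqrt s$, and let $k\ge0$ be the first index with

$$|Z(z,r_k)|>\Lambda t\,|C\cap B(z,6r_k)|.\tag{3}$$

The points of $\bigcup_{i<k}Z(z,r_i)$ contribute at most

$$\sum_{i<k}4^{p(1-i)}\Lambda\,|C\cap B(z,6r_i)|\lesssim\Lambda P_C(z,s)$$

to $P_\omega(z,s)$. This is at most half of $P_\omega(z,s)$ if $c_3$ is large, so $k$ is finite. With $r=r_k$, all other points satisfy $r^2+d_y(z)^2\le5(s+d_y(z)^2)$. Therefore

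$$r^{-2p}P_\omega(z,r^2)\ge s^{-p}P_\omega(z,s)/10\ge\Lambda r^{-2p}P_C(z,r^2).\tag{4}$$

Scan the balls $B(z,r)$ of all bad sources by decreasing radius, and keep a ball if it is disjoint from those kept before. Every bad source lies within $2r$ of the center of a kept ball whose radius $r$ is at least its own. If it is a source of $\nu$ at $y$, then $\rho_y\le r$, and so $y\in Z(z,3r)$.

We can therefore enlarge the sets $Z(z,r)$ of the kept balls to disjoint sets $Z\subseteq Z(z,3r)$ that together contain the positions of all bad sources of $\nu$. By (3), (4) and Claim 12, $\sum|Z|\le2|Y_\Lambda|$. By (3), there are at most $\sum|Z|/t$ bad means. So the bad sources have total weight at most $4|Y_\Lambda|/t$. Summing over $\Lambda=2^7,2^8,\dots$ gives

$$M(C)\lesssim K+\frac{|Y|}t+\frac1t\sum_\Lambda\Lambda^{m-1}|Y_\Lambda|\lesssim K+\frac{\phi_X(C)}{\beta t}.$$

Now use (2) and $t\ge n/(512K)$. ∎

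### B.2 Local Functions

Let $\mathbb B$ be the open unit ball of $\mathbb C^{D+1}$. Let $H$ be the Hilbert space of holomorphic functions on $\mathbb B$ with reproducing kernel $(1-\langle\xi,\zeta\rangle)^{-10}$ (see [Zhu, 2005] for background). It is unitarily invariant, and its monomials are orthogonal with $\|\xi^{\mathbf k}\|^2=\mathbf k!/(10)_{|\mathbf k|}$.

The *multiplier norm* of $F$ is the norm of the operator $f\mapsto Ff$ on $H$. It bounds both $\sup|F|$ and $\|F\|$. We call a bounded holomorphic function *simple* if it depends only on the orthogonal projection of $\xi$ onto a subspace of complex dimension three. Let $\mathcal A$ be the set of simple functions bounded by $1$.

**Lemma 13.** For every $f\in H$ and every three-dimensional subspace, there is a positive measure of mass $\|f\|^2$ on $\mathbb B$ such that $\langle Ff,Gf\rangle=\int F\overline G$ for all $F,G$ that are simple with respect to this subspace. In particular, members of $\mathcal A$ have multiplier norm at most $1$.

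*Proof.* Choose coordinates $\xi=(\zeta,\zeta')$, where $\zeta\in\mathbb C^3$ parametrizes the subspace, and write $f=\sum_{\mathbf l}f_{\mathbf l}(\zeta)\zeta'^{\mathbf l}$. Let $v_n$ be the probability measure on the unit ball of $\mathbb C^3$ with density proportional to $(1-\|\zeta\|^2)^{6+n}$. Under $v_n$, the monomials $\zeta^{\mathbf k}$ are orthogonal with squared norm $\mathbf k!/(10+n)_{|\mathbf k|}$. Since $(10)_n(10+n)_k=(10)_{n+k}$, the measure $\sum_{\mathbf l}\frac{\mathbf l!}{(10)_{|\mathbf l|}}|f_{\mathbf l}|^2\,dv_{|\mathbf l|}$ has the required property. ∎

**Lemma 14.** $\mathrm{wd}(\mathcal A)\lesssim\sqrt D$.

*Proof.* The homogeneous part $h_n$ of degree $n$ of any $h\in\mathcal A$ is bounded by $1$. The Cauchy–Szegő formula on the unit sphere of the three-dimensional subspace reads $h_n(\xi)=\binom{n+2}2\mathbb E_\zeta[h_n(\zeta)\langle\xi,\zeta\rangle^n]$. For $n\ge1$ we can absorb phases into $\zeta$. Hence $h_n/\binom{n+2}2$ lies in the closed convex hull of the symmetric set $\{\langle\cdot,\zeta\rangle^n:\zeta\in\mathbb C^{D+1},\|\zeta\|=1\}$. Moreover,

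$$\|\langle\cdot,\zeta\rangle^n-\langle\cdot,\zeta'\rangle^n\|=\tbinom{n+9}9^{-1/2}\|\zeta^{\otimes n}-\zeta'^{\otimes n}\|\lesssim n^{-7/2}\|\zeta-\zeta'\|.$$

By Lemma 9, the parts of degree $n\ge1$ have width $O(n^{-3/2}\sqrt D)$, which is summable. The constant parts have width $O(1)$. ∎

We embed $\mathbb R^D$ into $\mathbb B$ by $\xi(x)=(\sqrt2x,\|x\|^2)/(1+\|x\|^2)$. For $\xi=(\xi',\xi_{D+1})$ and a source $a$, define the holomorphic functions

$$\lambda=1-\xi_{D+1},\qquad\hat x=\frac{\xi'}{\sqrt2\,\lambda},\qquad U_a=\frac1\lambda-2\hat x\cdot x_a+u_a(0),$$

where the dot product is bilinear. At $\xi(x)$ we have $1/\lambda=1+\|x\|^2$, $\hat x=x$ and $U_a=1+u_a(x)$. Abbreviate $\eta_a=\eta_a(0,1)$. Then

$$\ell_a:=\eta_a\lambda U_a=1-\xi\cdot\gamma_a,\qquad\gamma_a=\eta_a\big(\sqrt2x_a,\,u_a(0)\big),\qquad\|\gamma_a\|^2\le1-\eta_a^2.\tag{5}$$

All powers below are principal values.

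**Lemma 15.** For all sources $a,b$, the following hold on $\mathbb B$.

1. $\mathrm{Re}\,U_a\ge1/2$ and $|U_a|^{-1}\le4\eta_a/|\lambda|$.
2. $\mathrm{Re}(U_a\overline{U_b})\gtrsim\min\{|U_a|,|U_b|\}$.
3. $\mathrm{Re}\,\ell_a^{-p}\ge1/2$.

*Proof.* (1) Put $A_a=U_a-\frac12$. We have $\mathrm{Re}(1/\lambda)-\frac12=(1-|\xi_{D+1}|^2)/(2|\lambda|^2)\ge\|\hat x\|^2$. Hence $\mathrm{Re}\,A_a\ge\|\hat x-x_a\|^2+h_a^2$, and

$$|U_a/\lambda|\ge\big(\tfrac12+\|\hat x\|^2\big)\big(\tfrac12+\|\hat x-x_a\|^2+h_a^2\big)\ge(1+u_a(0))/4.$$

(2) First let $a,b$ have height $0$ and positions $o\pm d$. Regarding $o$ as a source of height $0$, we get

$$\tfrac12|A_a+A_b|=\big|A_o+\|d\|^2\big|\ge\|\hat x-o\|^2+\|d\|^2\ge2|(\hat x-o)\cdot d|=\tfrac12|A_a-A_b|.$$

Thus $\mathrm{Re}(A_a\overline{A_b})\ge0$. Positive heights only add nonnegative terms. Now consider

$$\mathrm{Re}(U_a\overline{U_b})=\tfrac14+\tfrac12\mathrm{Re}(A_a+A_b)+\mathrm{Re}(A_a\overline{A_b}),$$

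and let $r=\min\{|A_a|,|A_b|\}$. If one of the two arguments lies in $[-\pi/3,\pi/3]$, the middle term is at least $r/4$. Otherwise the arguments must have the same sign, and the last term is at least $r^2/2$.

(3) Write $\ell_a=re^{i\vartheta}$. Since $|1-\ell_a|<1$, we have $r<2\cos\vartheta$. Concavity of $\log\cos$ gives $\cos(p\vartheta)\ge\cos^p\vartheta$. So $\mathrm{Re}\,\ell_a^{-p}\ge2^{-p}$. ∎

Next we need a smoothed version of $u^{-p}$. Let $J=2\lceil m\rceil+2$ and $L=J+15$. For a large constant $Q$ and $\mathrm{Re}\,u\ge-1/2$, put

$$\kappa(u)=(1+u)^{-p}+\sum_{j=1}^{L-1}\frac{(p)_j}{j!}\big(Q^j-(Q-1)^j\big)(Q+u)^{-p-j},\qquad\theta(u)=p\kappa(u)+u\kappa'(u).$$

The function $\kappa$ is positive on $[0,\infty)$. By the binomial series, extending the sum to all $j\ge1$ gives $u^{-p}$ for large $|u|$. As $p+u\partial_u$ annihilates $u^{-p}$, we obtain, once $Q$ is fixed,

$$|\kappa^{(i)}(u)|\lesssim|1+u|^{-p-i},\qquad|\theta^{(i)}(u)|\lesssim|1+u|^{-p-L-i}\qquad(i=0,1).\tag{6}$$

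Write $\kappa_a=\kappa(U_a-1)$ and $\theta_a=\theta(U_a-1)$. The $j$-th coefficient in $\kappa$ is at most $jQ^{j-1}$, and $|Q+u|\ge\max\{Q/2,|1+u|\}$. Therefore

$$g_a:=\frac{\kappa_a}{(\eta_a\lambda)^p}=\ell_a^{-p}(1+R_a),\qquad|R_a|\lesssim\frac1{\max\{Q,|U_a|\}},\tag{7}$$

with a constant that does not depend on $Q$. Let $\mathcal G$ be the convex hull of all $g_a$.

**Lemma 16.** If $Q$ is large enough, then $g^{-b}$ has multiplier norm at most $4^b$ for all $g\in\mathcal G$ and $b>0$.

*Proof.* Let $g=\sum\pi_ag_a$ and $g_0=\sum\pi_a\ell_a^{-p}$. By Lemmas 13 and 15, $\mathrm{Re}\langle g_0f,f\rangle\ge\|f\|^2/2$. So $e^{-\tau g_0}$ has multiplier norm at most $e^{-\tau/2}$. Hence $g_0^{-b}=\Gamma(b)^{-1}\int_0^\infty\tau^{b-1}e^{-\tau g_0}d\tau$ has multiplier norm at most $2^b$.

For two sources $a,a'$, let $\vartheta=\arg\ell_a-\arg\ell_{a'}=\arg U_a-\arg U_{a'}$. Lemma 15 gives $\cos(p\vartheta)\ge\cos\vartheta\gtrsim1/\max\{|U_a|,|U_{a'}|\}$. By (7), we thus have $|R_aR_{a'}|\le\cos(p\vartheta)/4$ for large $Q$.

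The functions $\ell_a^{-p},\ell_{a'}^{-p},R_a,R_{a'}$ are simple with respect to a subspace containing $\gamma_a$, $\gamma_{a'}$ and the last unit vector. So Lemma 13 yields

$$\mathrm{Re}\langle\ell_a^{-p}R_af,\ \ell_{a'}^{-p}R_{a'}f\rangle\le\tfrac14\,\mathrm{Re}\langle\ell_a^{-p}f,\ \ell_{a'}^{-p}f\rangle.$$

Summing with weights $\pi_a\pi_{a'}$ gives $\|(g-g_0)f\|\le\frac12\|g_0f\|$. Thus $g/g_0-1$ has multiplier norm at most $1/2$. By the binomial series, $(g/g_0)^{-b}$ has multiplier norm at most $2^b$. ∎

Fix such a $Q$, and define the symmetric class

$$\mathcal F=\{h\,\lambda^J g_1^{m-2}g_2^{-m}:\ h\in\mathcal A,\ g_1,g_2\in\mathcal G\}.$$

**Lemma 17.** Members of $\mathcal F$ have multiplier norm $O(1)$, and $\mathrm{wd}(\mathcal F)\lesssim\sqrt D$.

*Proof.* By (6) and Lemma 15, $|g_a|\lesssim|\lambda|^{-2p}$. So $\lambda^2\mathcal G$ lies in a constant multiple of the convex hull of $\mathcal A$. By Lemma 16, $\lambda^{J-2}g^b=(\lambda^2g)^{\lceil m\rceil}g^{b-\lceil m\rceil}$ has multiplier norm $O(1)$ for $b\in\{m-2,m-3\}$. This gives the first assertion.

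The set $\mathcal G$ is convex, and for $g,\tilde g\in\mathcal G$ we have

$$g^b-\tilde g^b=b\,(g-\tilde g)\int_0^1(\tau g+(1-\tau)\tilde g)^{b-1}d\tau.$$

Exchanging one factor at a time, we obtain

$$\|F-\tilde F\|\lesssim\|h-\tilde h\|+\|\lambda^2(g_1-\tilde g_1)\|+\|\lambda^2(g_2-\tilde g_2)\|.$$

So $\mathcal F$ is an $O(1)$-Lipschitz image of $\mathcal A\times\lambda^2\mathcal G\times\lambda^2\mathcal G$. Apply Lemmas 9 and 14. ∎

For a function $G$ on $\mathbb B$, let $G_{z,s}(x)=\mathrm{Re}\,G\big(\xi((x-z)/\sqrt s)\big)$. The *local functions* at $(z,s)$ are the functions $(\lambda^{11}F)_{z,s}$ with $F\in\mathcal F$.

### B.3 Decomposing the Cost

For $j\in\mathbb Z$, fix a maximal $2^{j/2}$-separated set $\Gamma_j\subset\mathbb R^D$. For a finite real linear combination $T$ of point evaluations, let

$$\mathrm{disc}(T)=\sup_{j\in\mathbb Z}\ \sup_{z\in\Gamma_j}\ \int_{2^j}^{2^{j+1}}\sup_{F\in\mathcal F}\big|T(\lambda^{11}F)_{z,s}\big|\,\frac{ds}s.$$

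**Lemma 18.** Let $\nu$ be as in Lemma 11, let $C$ be a solution, and let $\Psi=\phi(\cdot,C)/\phi(\cdot,\nu)$. If $T$ vanishes on constants, then $|T\Psi|\lesssim\mathrm{disc}(T)\,M(C)$.

*Proof.* Let $\tilde P_\mu(x,s)=\sum_a\mu_a\kappa(u_a(x)/s)$ and $\Psi_s=(\tilde P_\nu/\tilde P_C)^{m-1}$. Pointwise, $\Psi_s$ tends to $\Psi$ as $s\to0$ and to a constant as $s\to\infty$. Hence $|T\Psi|\le\int_0^\infty|T(s\partial_s\Psi_s)|\,ds/s$. Since $s\partial_s\kappa(u/s)=(p\kappa-\theta)(u/s)$, we have

$$s\partial_s\Psi_s=(m-1)\,\tilde P_\nu^{m-2}\tilde P_C^{-m}\sum_{c\in C}\sum_{a\in\nu}\nu_a(\theta_c\kappa_a-\theta_a\kappa_c),\tag{8}$$

where $\kappa_a$ and $\theta_a$ stand for the values at $u_a(x)/s$. Put $V=P_\nu^{m-2}P_C^{-m}$.

*Step 1: the summands are multiples of local functions.* Let $2^j\le s\le2^{j+1}$. For each summand we choose a point $z\in\Gamma_j$, and then translate and scale so that $(z,s)=(0,1)$. Then $\tilde P_\mu=P_\mu(0,1)\lambda^pg$ for some $g\in\mathcal G$.

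Suppose that $G$ is a holomorphic function of $U_a,U_c$ with $|G|\le\alpha|\lambda|^{L-2}$. Then $G\lambda^{-2p-J-11}$ is simple and bounded by $O(\alpha)$. So $G\tilde P_\nu^{m-2}\tilde P_C^{-m}$ is $O(\alpha V(0,1))$ times a local function at $(0,1)$.

If $u_a(c)>s$, we treat the two products in (8) separately. For $\theta_a\kappa_c$, choose $z$ within $\sqrt s$ of $x_a$. After normalizing, $|U_a|\ge\frac12+h_a^2\gtrsim1/\eta_a$. Also $|U_a|\gtrsim1/|\lambda|$, by (5) for the source $(x_a,0)$. Hence (6) and Lemma 15 give

$$|\theta_a\kappa_c|\lesssim\eta_a^2\,\eta_c^p\,|\lambda|^{L-2}.$$

The product $\theta_c\kappa_a$ is treated symmetrically, with $z$ near $c$.

If $u_a(c)\le s$, choose $z$ within $\sqrt s$ of $c$. After normalizing, $u_a(0)\le4$ and $u_c(0)\le1$. By (5), $\mathrm{Re}(\lambda U)\gtrsim1$ for all $U$ on the segment from $U_a$ to $U_c$. Moreover,

$$|\lambda(U_a-U_c)|=\big|\sqrt2\,\xi'\cdot(c-x_a)+\lambda(u_a(0)-u_c(0))\big|\lesssim\sqrt{u_a(c)}.$$

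So (6) gives $|\theta_c\kappa_a-\theta_a\kappa_c|\lesssim\sqrt{u_a(c)}\,|\lambda|^L$.

We now undo the normalization. Up to a constant factor, the coefficients of the local functions placed near $c$ and near $x_a$ add up to at most

$$\alpha_c(s)=V(c,s)\sum_{a\in\nu}\nu_a\,\eta_a(c,s)^p\min\big\{1,\sqrt{u_a(c)/s}\big\},$$

$$\alpha_a(s)=\nu_aV(x_a,s)\,\eta_a(x_a,s)^2\sum_{c:\,u_a(c)>s}\eta_c(x_a,s)^p,$$

respectively. Both satisfy $\alpha(s')\lesssim\alpha(s)$ for $s\le s'\le4s$. The point $z$ can be chosen to depend only on the source and on $j$. Therefore

$$|T\Psi|\lesssim\mathrm{disc}(T)\int_0^\infty\Big(\sum_{c\in C}\alpha_c(s)+\sum_{a\in\nu}\alpha_a(s)\Big)\frac{ds}s.$$

*Step 2: the means.* We have $P_C(c,s)\ge\max\{1,P_\nu(c,s)/M_c\}$. As $m\ge2$,

$$V(c,s)\le\Theta(s):=M_c^{m-2}\max\{1,P_\nu(c,s)/M_c\}^{-2},$$

and $\Theta$ is nonincreasing. Replace $V$ by $\Theta$ in $\alpha_c$. The integral of the summand of $a$ over $s\ge u_a(c)$ is then at most a constant times its integral over $[u_a(c)/2,u_a(c)]$. For $s\le u_a(c)$ we have $\eta_a^p\lesssim p\eta_a^p(1-\eta_a)=s\partial_s\eta_a^p$. Thus

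$$\int_0^\infty\alpha_c\,\frac{ds}s\lesssim\int_0^\infty\Theta(s)\,\partial_sP_\nu(c,s)\,ds\le2M_c^{m-1}.$$

*Step 3: the sources of $\nu$.* We evaluate all functions at $x_a$ and put $s_0=2h_a^2$. By Lemma 11(b), $P_\nu(s_0)\ge1/6$.

For $s\ge s_0$, every mean in the sum defining $\alpha_a$ has $1-\eta_c\ge1/3$. Hence

$$\int_{s_0}^\infty\alpha_a\,\frac{ds}s\lesssim\nu_aM_a^{m-2}\int_{s_0}^\infty\frac{\partial_sP_C}{P_C^2}\,ds\le\frac{\nu_aM_a^{m-2}}{P_C(s_0)}\le6\nu_aM_a^{m-1}.$$

For $s<s_0$, we use $P_\nu(s)\le P_\nu(s_0)$, $P_C(s)\ge(s/s_0)^pP_C(s_0)$ and $\eta_a\le2s/s_0$. These give $\alpha_a(s)\lesssim\nu_aM_a^{m-1}s/s_0$, whose integral against $ds/s$ is again $O(\nu_aM_a^{m-1})$. ∎

### B.4 Balancing All Local Functions

Match $2q$ distinct points by repeatedly removing a closest pair $e=\{x_e,x_e'\}$, and let $l_e=\|x_e-x_e'\|$. Then:

$$\text{the endpoints of $e$ and of all later pairs are $l_e$-separated.}\tag{9}$$

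Given numbers $v_e\in[0,1]$, let $T_\sigma f=\sum_e\sigma_ev_e\big(f(x_e)-f(x_e')\big)$ for $\sigma\in\mathbb R^q$.

**Lemma 19.** For large $q$, there is a vector $\sigma\in[-1,1]^q$ with at least $\delta_0q/2$ entries $-1$ and $\mathrm{disc}(T_\sigma)\lesssim\sqrt{D\log D}$.

Let $k_s(x,x')=(1+\|x-x'\|^2/s)^{-10}$. For $Tf=\sum\tau_xf(x)$, put $\|T\|_s^2=\sum\tau_x\tau_{x'}k_s(x,x')$. A direct calculation gives

$$1-\langle\xi(x),\xi(x')\rangle=\lambda(\xi(x))\,\lambda(\xi(x'))\,(1+\|x-x'\|^2).$$

By the reproducing property, it follows that

$$|T(\lambda^{10}G)_{z,s}|\le\|G\|\,\|T\|_s\qquad(G\in H).\tag{10}$$

The difference of the two evaluations of a pair $e$ has squared norm at most $20l_e^2/s$. Gaussian kernels are positive semidefinite, and $s^{-10}k_s=\frac1{9!}\int_0^\infty\tau^9e^{-\tau s}e^{-\tau\|x-x'\|^2}d\tau$. Therefore

$$k_s\preceq2^{10}k_{s'}\qquad(s'\le s\le2s').\tag{11}$$

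**Claim 20.** There is a subspace $E\subseteq\mathbb R^q$ of codimension at most $\delta_0q$ such that $\|T_\sigma\|_s\lesssim\|\sigma\|$ for all $\sigma\in E$ and $s>0$.

*Proof.* By (11), it suffices to consider $s=2^j$. Let $\Lambda=50/\delta_0$. We split the pairs into three groups.

The pairs with $l_e^2\le2^j/q$ contribute at most $\sqrt{20}\,\|\sigma\|$, by the triangle inequality.

The squared contribution of the pairs with $2^j/q<l_e^2\le2^j$ is a quadratic form in $\sigma$. The sum of these forms over all $j$ has trace at most $40q$. We require $\sigma$ to be orthogonal to its eigenvectors with eigenvalue above $\Lambda$. These are at most $40q/\Lambda$ constraints.

Let $S_j$ be the set of endpoints of pairs with $l_e^2>2^j$. Let $n_j$ be the number of eigenvalues above $2^{10}\Lambda$ of the matrix of $k_{2^j}$ on $S_j$. We require the coefficient vector of $T_\sigma$ on $S_j$ to be orthogonal to the corresponding eigenvectors. Then all three groups contribute $O(\|\sigma\|)$. It remains to show $\sum_jn_j\le10q/\Lambda$.

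For $s\in[2^{j-1},2^j]$, let $A$ be the matrix of $k_s$ on $S_j$, and put

$$\Phi_j(s)=\log\det(I+A/\Lambda),\qquad B=A(\Lambda I+A)^{-1},\qquad\psi_{xx'}=\frac{\|x-x'\|^2}{s+\|x-x'\|^2}.$$

Since $(I+A/\Lambda)^{-1}=I-B$ and $\psi_{xx}=0$, differentiation gives

$$-s\Phi_j'(s)=\frac{10}\Lambda\sum_{x,x'}B_{xx'}A_{xx'}\psi_{xx'}.$$

The matrix $(1-\psi_{xx'})$ is positive semidefinite with unit diagonal. So $\psi_{xx'}=\sum_G(G_{xx}-G_{x'x'})^2$ for finitely many real diagonal matrices $G$. For each of them, the commutators satisfy

$$\langle[G,B],[G,A]\rangle_F\ge\Lambda\,\|[G,B]\|_F^2.$$

Indeed, in an eigenbasis of $A$ this holds entry by entry, because $a\mapsto a/(\Lambda+a)$ is increasing and $1/\Lambda$-Lipschitz. By (9), $\psi_{xx'}\ge1/2$ for $x\ne x'$. Summing over $G$ therefore gives

$$-s\Phi_j'(s)\ge10\sum_{x,x'}B_{xx'}^2\psi_{xx'}\ge5\sum_{x\ne x'}B_{xx'}^2.$$

By (11), $B$ has at least $n_j$ eigenvalues above $1/2$. Its diagonal entries are at most $1/\Lambda\le1/4$. So its off-diagonal part has at least $n_j$ eigenvalues above $1/4$, and $-s\Phi_j'(s)\ge5n_j/16$. Integrating and using $S_{j+1}\subseteq S_j$, we get

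$$n_j/5\le\Phi_j(2^{j-1})-\Phi_j(2^j)\le\Phi_j(2^{j-1})-\Phi_{j+1}(2^j).$$

The right-hand sides telescope, and $0\le\Phi_j\le2q/\Lambda$. ∎

To control positions far from the data, we write $\lambda=\sum_{i\ge0}2^{-i}\chi_i$, where

$$\chi_0=\int_1^\infty e^{-\tau/\lambda}d\tau,\qquad\chi_i=2^i\int_{2^{-i}}^{2^{1-i}}e^{-\tau/\lambda}d\tau\quad(i\ge1).$$

These functions are simple, with $|\chi_i|\le2$ and $|\chi_i(\xi(x))|\le\exp(-2^{-i}\|x\|^2)$.

A *cell* is a triple $\varrho=(i,j,z)$ with $z\in\Gamma_j$. It defines the seminorm

$$|\sigma|_\varrho=\int_{2^j}^{2^{j+1}}\sup_{F\in\mathcal F}\big|T_\sigma(\lambda^{10}\chi_iF)_{z,s}\big|\,\frac{ds}s,\qquad\text{and}\qquad\mathrm{disc}(T_\sigma)\le\sum_{i\ge0}2^{-i}\sup_{j,z}|\sigma|_{(i,j,z)}.\tag{12}$$

By (10) and Claim 20, the map that sends $F$ to the functional $\sigma\mapsto T_\sigma(\lambda^{10}\chi_iF)_{z,s}$ on $E$ is $O(1)$-Lipschitz. Let $g$ be standard Gaussian in $E$. Lemma 17 then gives

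$$|\sigma|_\varrho\lesssim\|\sigma\|\quad(\sigma\in E),\qquad\mathbb E|g|_\varrho\lesssim\sqrt D.\tag{13}$$

Let $r=2^{j/2}$, and let $d_e$ be the distance from $z$ to the nearer endpoint of $e$. By (10) and the decay of $\chi_i$, every $\sigma\in\mathbb R^q$ satisfies

$$|\sigma|_\varrho\lesssim\sum_ea_e|\sigma_e|,\qquad a_e=\min\big\{l_e/r,\ \exp(-2^{-i-1}d_e^2/r^2)\big\}\le1.\tag{14}$$

Put $a(\varrho)=\sum_ea_e-\max_ea_e$.

**Claim 21.** For each $i\ge0$, we have $\sum_{j,z}a(i,j,z)\le(2^iD)^{O(D)}q$.

*Proof.* Let $b$ denote factors of the form $(2^iD)^{O(D)}$. We use two facts. First, $\exp(-2^{-i-1}d^2)\le b\,(1+d)^{-2D-2}$ for $d\ge0$. Second, by comparing volumes, every $r$-separated set $\Gamma$ satisfies $\sum_{z\in\Gamma}(1+\|z-x\|/r)^{-D-1}\le2^{O(D)}$ for all $x$.

If $l_e\le r$, a geometric mean gives $a_e\le b\,(l_e/r)^{1/2}(1+d_e/r)^{-D-1}$. The sum over $z$ and over all such $j$ is at most $b$.

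The pairs with $l_e>r$ contribute at most $\sum_{e\ne e'}\min\{a_e,a_{e'}\}$ to $a(\varrho)$, where the sum runs over unordered couples of such pairs. If $x\in e$ and $x'\in e'$ are the endpoints nearest to $z$, then

$$\min\{a_e,a_{e'}\}\le b\,(1+\|z-x\|/r)^{-D-1}\,(r/\|x-x'\|)^{D+1}.$$

Let $e$ be the pair matched first. Sum over $z$, and then over the endpoints $x'$ of all later pairs. By (9), the result is at most $b\,(r/l_e)^{D+1}$. The sum over all $j$ with $r<l_e$ is at most $b$. ∎

*Proof of Lemma 19.* Let $\sigma^\varrho$ be $\sigma$ with one entry of largest $a_e$ set to zero. By (13) and (14), the seminorm $\sigma\mapsto|\sigma^\varrho|_\varrho$ on $E$ has Gaussian mean $O(\sqrt D)$ and Lipschitz constant $O(\min\{1,a(\varrho)\})$.

Let $\tau_i=c_4\sqrt{(i+1)D\log D}$ for a large constant $c_4$. Gaussian concentration gives

$$\Pr\big[|g^\varrho|_\varrho>\tau_i\big]\le\min\{1,a(\varrho)\}\,e^{-\Omega(\tau_i^2)}.$$

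Each of these probabilities is at most $1/2$. By Claim 21, their sum over all cells is at most $\delta_0q/2$. By part 4 of Lemma 9, the set

$$\mathcal K=\{\sigma\in E:\ |\sigma^\varrho|_\varrho\le\tau_i\text{ for all cells }\varrho=(i,j,z)\}$$

has Gaussian measure at least $e^{-\delta_0q}$. Theorem 10 yields $\sigma\in\mathcal K\cap[-1,1]^q$ with at least $\delta_0q$ entries $\pm1$. Replacing $\sigma$ by $-\sigma$ if necessary, at least half of them equal $-1$. By (14), $|\sigma|_\varrho\le\tau_i+O(1)$ for every cell. Now apply (12). ∎

### B.5 Analysis

Let the current set $X$ have $n$ points, where $n/K$ exceeds a large constant. One *round* proceeds as follows.

1. Apply Lemma 11, and put $v(x)=w(x)\phi(x,\nu)/(5\beta)\le1$ for $x\in X'$.
2. Match $2q$ points of $X'$ as in Section B.4, where $q=\lfloor n/4\rfloor$. Name the endpoints so that $v_e:=v(x_e)\le v(x_e')$.
3. Take $\sigma$ from Lemma 19. Add $5\beta\sigma_ev_e/\phi(x_e,\nu)$ to $w(x_e)$, and subtract $5\beta\sigma_ev_e/\phi(x_e',\nu)$ from $w(x_e')$.

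All weights stay nonnegative, and $w(x_e)$ becomes zero whenever $\sigma_e=-1$. So a constant fraction of the points can be discarded. By Lemmas 18 and 11(c), the cost of any solution $C$ changes by

$$5\beta\,|T_\sigma\Psi|\lesssim\beta\,\mathrm{disc}(T_\sigma)\,M(C)\lesssim\frac{K\,\mathrm{disc}(T_\sigma)}n\,\phi_X(C).\tag{15}$$

We perform rounds as long as $n>c_5K\sqrt{D\log D}/\epsilon$. Since $n$ decreases geometrically, the relative errors sum to at most $\epsilon/2$ if the constant $c_5$ is large. The final set is therefore a $(K,\epsilon)$-coreset. ∎

## C Proof of Theorem 4

We implement the rounds of Section B.5.

**The reference solution.** We apply Lemma 11 to the current points with weights $w^+$, the sum of the current and the original weights. Part (a) then also holds for the current weights.

While the current set is a coreset of the input $X$, the costs under $w^+$ are at most $3\phi_X(C)$. A single distant mean shows that the total of $w^+$ is then at most $3W\min w^+$. We abort if this last bound fails.

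The potential (1) has absolute value $O(n^2\max\rho_x^{-2p})$, and each move lowers it by at least $\min\rho_x^{-2p}$. So the local search makes $O(n^2W)$ moves.

To find $\beta$, run a farthest-first traversal. It gives $K$ points that cover the current set within some radius $r$, and $K+1$ points that are $r$-separated. Hence, under $w^+$,

$$K^{1-m}\,r^2\min w^+/4\ \le\ \phi^{OPT}\ \le\ r^2\sum w^+.$$

This leaves $O(\log(2KW))$ powers of two as candidates, one of which lies in $[c_2\phi^{OPT}/n,\,2c_2\phi^{OPT}/n]$. The smallest candidate that produces $|Y|\le n/2$ satisfies (2).

**The subspace.** In Claim 20, each pair belongs to the middle group for $O(\log q)$ values of $j$. By Gershgorin's theorem, $n_j=0$ unless two endpoints have squared distance in $(2^j,2q\,2^j]$. So $E$ is obtained from polynomially many diagonalizations.

**The vector $\sigma$.** Let $\sigma$ be the point of $E\cap[-1,1]^q$ nearest to a standard Gaussian vector. It is an odd, 1-Lipschitz function of that vector. Hence $\langle\sigma,v\rangle$ is $O(\|v\|)$-subgaussian for all $v$. Parts 2 and 3 of Lemma 9 and the argument for (13) give, for every cell,

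$$\mathbb E|\sigma|_\varrho\lesssim\sqrt D,\qquad\Pr\big[|\sigma|_\varrho>\mathbb E|\sigma|_\varrho+\tau\big]\le e^{-\Omega(\tau^2)}.$$

Cells with $a(\varrho)\le1$ have $|\sigma|_\varrho\lesssim1$ by (14). By Claim 21, there are at most $(2^iD)^{O(D)}q$ other cells for each $i$. A union bound and (12) show that, with probability at least $1-\delta/q$,

$$\mathrm{disc}(T_\sigma)\lesssim\sqrt{D\log D+\log(q/\delta)}.$$

The ellipsoid method finds a point of the cube within distance $1/q$ of $\sigma$ in polynomial time. We round its entries that lie within $1/q$ of $\pm1$. By (14), these two steps change every $|\sigma|_\varrho$ by $O(1)$.

We resample until at least $\delta_0q$ entries are $\pm1$, and choose the sign as before. By Theorem 10 with $\mathcal K=E$, this takes at most two trials in expectation. It at most doubles the failure probability.

**Termination.** We stop once

$$n\le c_6K\epsilon^{-1}\sqrt{D\log D+\log(K/(\epsilon\delta))}.$$

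The sizes decrease geometrically. For a large constant $c_6$, the failure probabilities $2\delta/q$ therefore sum to at most $\delta$, and the errors (15) sum to at most $\epsilon\,\phi_X(C)$. ∎

## D Proof of Theorem 7

The instance uses exponentially growing scales, as in the one-dimensional bound of [Huang et al., 2023]. We compare two opposite solutions, as in [Hu et al., 2026].

Let $\psi(u)=(1+u^{-p})^{-1/p}$, and let $c_0=\frac14\min\{1,\min_{[1/4,9/4]}\psi'\}>0$. Put $k=\lfloor K/2\rfloor$ and $n=\lfloor c_0/(\epsilon\sqrt D)\rfloor\ge1$. For a large integer $T$, let $o_l=lT^{n+1}e_1$, where $e_1,\dots,e_D$ are the unit vectors. The set $X$ consists of the points

$$x_{lij}=o_l+T^ie_j\quad\text{with weight }T^{2(n-i)}\qquad(l\in[k],\ i\in[n],\ j\in[D]).$$

We divide all costs by $T^{2n}$, and $o(1)$ refers to $T\to\infty$. Only finitely many solutions occur below, so these terms are uniform.

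Let $S$ be a $(K,\epsilon)$-coreset that multiplies the weight of $x_{lij}$ by $\pi_{lij}\ge0$. Under $C_0=\{o_1,\dots,o_k\}$, every point of $X$ has weighted cost $1+o(1)$. Hence $\sum\pi_{lij}\le3knD$.

Assume that $|S|\le knD/2$. Then there is an index $i$ such that $\pi_{lij}=0$ for at least $kD/2$ pairs $(l,j)$. Let $\varsigma_{lj}\in\{\pm1\}$ be the sign of $\pi_{lij}-1$, chosen arbitrarily at zero, and put

$$C_\pm=C_0\cup\Big\{o_l\pm\frac{T^i}{2\sqrt D}\sum_j\varsigma_{lj}e_j:\ l\in[k]\Big\}.$$

Up to $o(1)$, under both solutions the points with a smaller middle index have weighted cost $1$, and those with a larger one have weighted cost $2^{1-m}$. The point $x_{lij}$ has weighted cost $\psi(5/4\mp\varsigma_{lj}/\sqrt D)+o(1)$, and $\psi\le1$. With $\mathrm{err}=\phi_S-\phi_X$, we obtain

$$\mathrm{err}(C_-)-\mathrm{err}(C_+)\ge\frac{8c_0}{\sqrt D}\sum_{l,j}|\pi_{lij}-1|-o(1)\ge4c_0k\sqrt D-o(1).$$

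The coreset property bounds the left-hand side by $2\epsilon knD+o(1)\le2c_0k\sqrt D+o(1)$. This is a contradiction for large $T$. Hence $|S|>knD/2=\Omega(K\sqrt D/\epsilon)$. ∎
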